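# A Short Proof of the Mistake Bound for Predicting a Switching Sequence of Graph Labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Pasteris and Pontil (2015) bounded the mistakes of a matrix winnow algorithm that predicts $K$ binary labelings of one graph, when a hidden labeling of a second graph decides which of them is in force. We give a short, self-contained proof of their theorem, for the same algorithm and the same parameters. The proof needs neither the quantum relative entropy nor the Golden–Thompson inequality. A scalar differential inequality controls each update, and the bound follows by adding two inequalities that are linear in the numbers of false positives and false negatives. The leading constant improves from about $1.8$ to $1.6$.

**Keywords:** online learning over graphs, matrix winnow, mistake bounds, rank one updates

## 1. Introduction

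We revisit a problem of online prediction on a pair of graphs. An *observed* graph carries $K$ unknown binary labelings, and every vertex of a *latent* graph secretly points to one of them. On each trial the learner is shown one vertex of each graph. It must guess the label of the first vertex under the labeling to which the second points. Switching among $K$ labelings over time and multitask prediction are both special cases.

Herbster et al. (2015) showed that a version of matrix winnow makes $\mathcal O(K\theta\log(Kd))$ mistakes when suitably tuned. Here $d$ is the total number of vertices, and $\theta$ measures the cuts of the labelings, weighted by the resistance diameters of the graphs. Their proof tracks the quantum relative entropy between the weight matrix and $K$ comparison matrices. It relies on the nonnegativity of this entropy, on the Golden–Thompson inequality, and on three calculus lemmas that bound the progress per mistake uniformly in $K$.

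Two observations make these tools unnecessary. First, the updates have rank one. If an update is applied gradually, the score $f$ of the current example therefore satisfies $f'\le f$, and this controls the trace of the weight matrix. Second, the largest eigenvalue of the final weight matrix can be bounded from above and from below in terms of the two kinds of mistakes. When these bounds are added with the right multiplier, each kind of mistake receives the coefficient $1/(K+1)$ exactly.

Section 2 reviews earlier work. Sections 3 and 4 recall the problem and the algorithm. Section 5 contains the theorem and its entire proof, and Section 6 compares the two proofs.

## 2. Related Work

Matrix winnow is due to Warmuth (2007) and builds on the relative entropy analysis of Tsuda et al. (2005). Gentile et al. (2013) applied it to graphs. Related algorithms, with other thresholds and learning rates, were later analyzed for binary matrix completion (Herbster et al., 2016, 2020). Liu et al. (2020) remove the logarithmic factor in that setting with a log-determinant regularizer, and Herbster and Robinson (2019) treat switching labelings with specialists. These results concern other algorithms, and we know of no published proof of Theorem 1 below besides the original.

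The usual analyses of matrix exponential updates bound the trace of the new weight matrix by the Golden–Thompson inequality (Tsuda et al., 2005; Arora and Kale, 2007; Hazan et al., 2012). That inequality needs a substantial argument of its own. One proof uses the Lie–Trotter formula and a trace inequality for matrix products (see Oliveira, 2010). Another uses pinching, tensor powers and the operator monotonicity of the logarithm (Sutter et al., 2017). Bounding second derivatives is a known alternative (Nesterov, 2007; Carmon et al., 2019), and our treatment of a single update belongs to this line of work.

We borrow the following ideas.

- The embedding in Proposition 2 is that of Herbster et al. (2015), with the kernel of Herbster and Pontil (2006). We reprove what we need of it.
- Counting the two kinds of mistakes against the total weight goes back to Littlestone (1988). Comparing the trace of an exponential with its largest eigenvalue is standard for matrix multiplicative weights (Arora and Kale, 2007).
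- The inequality in Lemma 3 is known as a consequence of Golden–Thompson. The estimate $f'\le f$ from which we derive it is a rank one case of a classical bound on the Duhamel two-point function (see Dyson et al., 1978). Differential inequalities of this type are integrated in a similar way by Bach (2010).

Our contribution is the resulting direct proof, including the multiplier that removes the calculus lemmas. None of the results above is assumed in it.

## 3. Problem

Let $\mathcal G$ and $\mathcal H$ be connected undirected graphs with $n\ge2$ and $p\ge2$ vertices, and put $d:=n+p$. These conditions are implicit in Herbster et al. (2015), being equivalent to their requirement that the matrices in (1) below be positive definite. We write $\mathbf L_{\mathcal G}$ and $\mathbf L_{\mathcal H}$ for the Laplacians, so that $\mathbf u^T\mathbf L_{\mathcal G}\mathbf u$ is the sum of $(u_i-u_{i'})^2$ over the edges $\{i,i'\}$ of $\mathcal G$. The *cut* of a labeling counts the edges whose ends are labeled differently.

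Fix $K\ge2$, labelings $\boldsymbol\omega_1,\dots,\boldsymbol\omega_K\in\{-1,1\}^n$ of $\mathcal G$, and a labeling $\boldsymbol\mu\in\{1,\dots,K\}^p$ of $\mathcal H$. All the labelings are hidden from the learner. On trial $t=1,\dots,T$ the learner is given an arbitrary pair of vertices $i_t$ of $\mathcal G$ and $j_t$ of $\mathcal H$. It predicts $\hat y_t\in\{-1,1\}$ and is then told $y_t=\omega_{\mu_{j_t},i_t}$. We let $\mathcal M$ be the set of trials with $\hat y_t\ne y_t$, and $M:=|\mathcal M|$.

We write $\boldsymbol\mu_k\in\{0,1\}^p$ for the indicator vector of $\{j:\mu_j=k\}$, $\mathbf 1$ for the all-ones vector, $\bar u$ for the mean of the entries of a vector $\mathbf u$, and $\mathbf L^+$ for the pseudoinverse of $\mathbf L$. Powers, exponentials and logarithms of symmetric matrices act on the eigenvalues.

## 4. The Algorithm

Let $R_{\mathcal G}:=\max_i(\mathbf L_{\mathcal G}^+)_{ii}$ and $R_{\mathcal H}:=\max_j(\mathbf L_{\mathcal H}^+)_{jj}$, and define

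$$
\mathbf G:=\mathbf L_{\mathcal G}^++R_{\mathcal G}\mathbf 1\mathbf 1^T,\qquad \mathbf H:=\mathbf L_{\mathcal H}^++R_{\mathcal H}\mathbf 1\mathbf 1^T. \tag{1}
$$

The largest diagonal entries of these matrices are $2R_{\mathcal G}$ and $2R_{\mathcal H}$. With $\mathbf e_i$ denoting a standard basis vector and brackets denoting concatenation, trial $t$ is encoded as

$$
\mathbf x_t:=\left[\frac{\mathbf G^{1/2}\mathbf e_{i_t}}{\sqrt{2R_{\mathcal G}}},\ \frac{\mathbf H^{1/2}\mathbf e_{j_t}}{\sqrt{2R_{\mathcal H}}}\right]\in\mathbb R^d,\qquad \mathbf X_t:=\tfrac12\mathbf x_t\mathbf x_t^T .
$$

**Algorithm 1** (Herbster et al., 2015). The parameters are $K$, $\hat\theta$ and $\eta$. Start from $\mathbf W_0=\mathbf I/(Kd)$. On trial $t$:

- Predict $\hat y_t=1$ if $\operatorname{Tr}(\mathbf W_{t-1}\mathbf X_t)\ge\frac{K+1}{2K\hat\theta}$, and $\hat y_t=-1$ otherwise.
- Receive $y_t$ and set $\mathbf W_t=\exp\big(\log\mathbf W_{t-1}+\eta(y_t-\hat y_t)\mathbf X_t\big)$.

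In particular, a correct prediction leaves the weight matrix unchanged.

## 5. Main Result

**Theorem 1** (Herbster et al., 2015) *Let*

$$
\theta:=8R_{\mathcal G}\sum_{k=1}^K\operatorname{cut}_{\mathcal G}(\boldsymbol\omega_k)+4R_{\mathcal H}\operatorname{cut}_{\mathcal H}(\boldsymbol\mu)+2\sum_{k=1}^K\bar\omega_k^2+2\sum_{k=1}^K\bar\mu_k
$$

*and $\bar c:=(5\log(5/3)-2)^{-1}=1.804\ldots$. If $\hat\theta\ge\theta$ and $\eta=\frac12\log\frac{K+3}{K+1}$, then Algorithm 1 satisfies*

$$
M\le4K\bar c\left(2R_{\mathcal G}\sum_{k=1}^K\operatorname{cut}_{\mathcal G}(\boldsymbol\omega_k)+R_{\mathcal H}\operatorname{cut}_{\mathcal H}(\boldsymbol\mu)+K\right)\left(\log(K(n+p))+\frac{\hat\theta}{\theta}-1\right).
$$

We prove this with $8/5$ in place of $\bar c$. The labelings enter the proof through the vectors

$$
\mathbf z_k:=\left[\sqrt{2R_{\mathcal G}}\,\mathbf G^{-1/2}\boldsymbol\omega_k,\ \sqrt{2R_{\mathcal H}}\,\mathbf H^{-1/2}\boldsymbol\mu_k\right],\qquad \theta_0:=\sum_{k=1}^K\|\mathbf z_k\|^2 .
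$$

**Proposition 2** *On every trial,*

$$
\text{(i)}\ \ \|\mathbf x_t\|^2\le2,\qquad \text{(ii)}\ \ \sum_{k=1}^K\mathbf z_k^T\mathbf X_t\mathbf z_k=\frac{K+1}2+y_t,\qquad \text{(iii)}\ \ \theta_0\le\theta .
$$

**Proof** (i): We have $\|\mathbf x_t\|^2=G_{i_ti_t}/(2R_{\mathcal G})+H_{j_tj_t}/(2R_{\mathcal H})\le2$.

(ii): The inner product $\mathbf z_k^T\mathbf x_t=\omega_{k,i_t}+\mu_{k,j_t}$ equals $y_t+1$ for $k=\mu_{j_t}$ and $\pm1$ for every other $k$. The squares therefore sum to $K+1+2y_t$.

(iii): The null space of $\mathbf L_{\mathcal G}$ is spanned by $\mathbf 1$, so $\mathbf G^{-1}=\mathbf L_{\mathcal G}+\mathbf 1\mathbf 1^T/(n^2R_{\mathcal G})$, and similarly for $\mathbf H$. Hence

$$
\|\mathbf z_k\|^2=2R_{\mathcal G}\,\boldsymbol\omega_k^T\mathbf L_{\mathcal G}\boldsymbol\omega_k+2R_{\mathcal H}\,\boldsymbol\mu_k^T\mathbf L_{\mathcal H}\boldsymbol\mu_k+2\bar\omega_k^2+2\bar\mu_k^2 .
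$$

Sum over $k$, using $\boldsymbol\omega_k^T\mathbf L_{\mathcal G}\boldsymbol\omega_k=4\operatorname{cut}_{\mathcal G}(\boldsymbol\omega_k)$, $\sum_k\boldsymbol\mu_k^T\mathbf L_{\mathcal H}\boldsymbol\mu_k=2\operatorname{cut}_{\mathcal H}(\boldsymbol\mu)$ and $\bar\mu_k^2\le\bar\mu_k$. ■

Next we bound the effect of one update on the trace.

**Lemma 3** *Let $\mathbf W$ be symmetric positive definite, let $\|\mathbf v\|\le1$, and put $\mathbf W(s):=\exp(\log\mathbf W+s\mathbf v\mathbf v^T)$. Then for every real $s$,*

$$
\operatorname{Tr}\mathbf W(s)\le\operatorname{Tr}\mathbf W+(e^s-1)\,\mathbf v^T\mathbf W\mathbf v .
$$

**Proof** Integrating the derivative of $r\mapsto e^{r\mathbf C}e^{(1-r)\mathbf B}$ gives Duhamel's formula $e^{\mathbf C}-e^{\mathbf B}=\int_0^1e^{r\mathbf C}(\mathbf C-\mathbf B)e^{(1-r)\mathbf B}\,dr$. Applied to the difference quotients of $\mathbf W(s)$, it yields

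$$
\mathbf W'(s)=\int_0^1\mathbf W(s)^r\,\mathbf v\mathbf v^T\,\mathbf W(s)^{1-r}\,dr. \tag{2}
$$

Let $f(s):=\mathbf v^T\mathbf W(s)\mathbf v$. Taking the trace in (2) gives $\operatorname{Tr}\mathbf W'(s)=f(s)$.

In an orthonormal eigenbasis of $\mathbf W(s)$, with eigenvalues $w_i$, Hölder's inequality gives, for $0<r<1$,

$$
0\le\mathbf v^T\mathbf W(s)^r\mathbf v=\sum_iv_i^2w_i^r\le\Big(\sum_iv_i^2w_i\Big)^r\Big(\sum_iv_i^2\Big)^{1-r}\le f(s)^r .
$$

So by (2) again,

$$
f'(s)=\int_0^1\big(\mathbf v^T\mathbf W(s)^r\mathbf v\big)\big(\mathbf v^T\mathbf W(s)^{1-r}\mathbf v\big)\,dr\le f(s),
$$

which means that $e^{-s}f(s)$ is nonincreasing. The function $\operatorname{Tr}\mathbf W(s)-e^sf(0)$ has derivative $f(s)-e^sf(0)$, which is therefore nonnegative for $s\le0$ and nonpositive for $s\ge0$. The function is thus largest at $s=0$, and this is the claim. ■

**Proof of Theorem 1** Let $M_+$ and $M_-$ count the mistakes with $y_t=1$ and $y_t=-1$, and let $\alpha:=2\eta=\log\frac{K+3}{K+1}$. By the update rule,

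$$
\mathbf W_T=\frac{\exp(\mathbf A)}{Kd},\qquad\text{where}\quad\mathbf A:=\alpha\sum_{t\in\mathcal M}y_t\mathbf X_t .
$$

We bound the largest eigenvalue $\lambda$ of $\mathbf A$ from both sides.

*From above.* The quantity $K\hat\theta\operatorname{Tr}\mathbf W_t$ equals $\hat\theta$ at $t=0$ and is at least $\hat\theta e^\lambda/d$ at $t=T$. On a mistake, apply Lemma 3 with $s=\alpha y_t$ and $\mathbf v=\mathbf x_t/\sqrt2$, as Proposition 2(i) allows.

- If $y_t=1$, then $K\hat\theta\,\mathbf v^T\mathbf W_{t-1}\mathbf v<\frac{K+1}2$ and $e^s-1=\frac2{K+1}$. The quantity rises by at most $1$.
- If $y_t=-1$, then $K\hat\theta\,\mathbf v^T\mathbf W_{t-1}\mathbf v\ge\frac{K+1}2$ and $e^s-1=-\frac2{K+3}$. The quantity falls by at least $\frac{K+1}{K+3}$.

Therefore

$$
\frac{K+1}{K+3}M_--M_+\le\hat\theta-\frac{\hat\theta e^\lambda}{d}. \tag{3}
$$

*From below.* By Proposition 2(ii),

$$
\frac{K+3}2M_+-\frac{K-1}2M_-=\frac1\alpha\sum_{k=1}^K\mathbf z_k^T\mathbf A\mathbf z_k\le\frac{\theta_0\lambda}{\alpha}. \tag{4}
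$$

*Adding the bounds.* Multiply (4) by $\sinh\alpha=\frac{2(K+2)}{(K+1)(K+3)}$ and add (3). The coefficients of $M_+$ and $M_-$ become

$$
\frac{K+2}{K+1}-1=\frac1{K+1}\qquad\text{and}\qquad\frac{(K+1)^2-(K+2)(K-1)}{(K+1)(K+3)}=\frac1{K+1}.
$$

Writing $\kappa:=(\sinh\alpha)/\alpha$ and using $\theta_0\le\hat\theta$, we obtain

$$
\frac M{K+1}\le\hat\theta+\theta_0\Big(\kappa\lambda-\frac{e^\lambda}d\Big)\le\hat\theta+\kappa\theta_0\big(\log(\kappa d)-1\big), \tag{5}
$$

since $\kappa\lambda-e^\lambda/d$ is largest at $\lambda=\log(\kappa d)$.

It remains to read off the constants. The ratio $\kappa=1+\alpha^2/3!+\alpha^4/5!+\cdots$ increases with $\alpha$, and $0<\alpha\le\log\frac53$. So $1\le\kappa\le\frac{8/15}{\log(5/3)}<\frac{16}{15}$, which gives $\kappa\le K$ and $\kappa(K+1)\le\frac85K$. As $\theta_0\le\theta$ and $\log(Kd)>1$, inequality (5) implies

$$
M\le\kappa(K+1)\Big(\hat\theta+\theta\big(\log(Kd)-1\big)\Big)\le\frac85K\theta\left(\log(Kd)+\frac{\hat\theta}\theta-1\right).
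$$

Each of the last two terms in the definition of $\theta$ is at most $2K$. Hence $\theta\le4\big(2R_{\mathcal G}\sum_k\operatorname{cut}_{\mathcal G}(\boldsymbol\omega_k)+R_{\mathcal H}\operatorname{cut}_{\mathcal H}(\boldsymbol\mu)+K\big)$, and the theorem follows because $8/5<\bar c$. ■

## 6. Discussion

We close by listing what has been removed from the original argument and recording what else the new one gives.

### 6.1 Comparison with the Original Proof

The two proofs share the embedding of Proposition 2. The other steps correspond as follows, where the numbers in the middle column refer to Herbster et al. (2015).

| Step | Original proof | Present proof |
|---|---|---|
| One update | Golden–Thompson and two further matrix inequalities, all quoted (Lemmas A.8–A.10) | The inequality $f'\le f$, proved in Lemma 3 |
| Comparison with the labelings | Three lemmas on quantum relative entropy (Lemmas 4–6), and its nonnegativity | $\mathbf z^T\mathbf A\mathbf z\le\lambda\,\mathbf z^T\mathbf z$ and $e^\lambda\le\operatorname{Tr}e^{\mathbf A}$ |
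| Uniformity in $K$ | Monotonicity of two transcendental functions, ending in the factorization of a sextic (Lemmas A.11–A.13) | A rational identity and the series for $\sinh$ |

### 6.2 Final Remarks

Herbster et al. (2015) use the symbol $\theta$ for two slightly different quantities. One appears in their theorem and is our $\theta$. The other appears in their Equation (6) and is our $\theta_0$. The proof above holds word for word with $\theta_0$ in place of $\theta$, so it covers both readings.

Inequality (5) is somewhat stronger than Theorem 1. For $\hat\theta=\theta$ it gives

$$
M\le\kappa(K+1)\,\theta\log\big(\kappa(n+p)\big),\qquad \kappa=1+\mathcal O(K^{-2}).
$$

Thus the factor $K$ inside the logarithm is not needed, and the constant in front of $K\theta$ tends to $1$ as $K$ grows.
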